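# Geometry-aware Belief Propagation: Linear Convergence at Every Temperature and the Bethe Optimum in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known methods for the Bethe approximation of a ferromagnetic Ising model are either cheap or accurate. Belief propagation (BP) takes linear time per round, but it needs polynomially many rounds in $1/\varepsilon$ at a phase transition. Convex programming depends on $\log(1/\varepsilon)$, but it is not linear in the size of the graph. We remove this trade-off by adapting the non-uniform analysis of Mei et al. (2021) to message passing. We prove a non-uniform smoothness property and a non-uniform Łojasiewicz inequality for BP, and neither involves a spectral gap. They imply that normalizing the BP step by the local curvature gives a free energy error of at most $4m(2/3)^{k/2}$ after $k$ steps. This holds on every graph with $m$ edges, at every temperature, and for all nonnegative fields. The messages also converge linearly in the maximum norm. As a result, the Bethe optimum can be computed to accuracy $\varepsilon$ in expected time $m^{1+o(1)}\,\mathrm{polylog}(1/\varepsilon)$. We prove corresponding results for the mean-field approximation.

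## 1. Introduction

Message passing is a standard tool for approximate inference in graphical models. The fixed points of BP are the stationary points of the non-concave Bethe functional (Yedidia et al., 2005), so global guarantees are rare on graphs with cycles. Ferromagnetic models are an important exception, because their updates respect the entrywise order. We start with the two notions involved. Inequalities between vectors or matrices are entrywise throughout.

**Definition 1 (Ferromagnetic model).** Let $G=(V,E)$ have $n$ vertices, $m$ edges and no isolated vertex. A ferromagnetic Ising model is a distribution on $\{\pm1\}^V$ proportional to $\exp(\sum_{ij\in E}J_{ij}s_is_j+\sum_i h_is_i)$, with $J_{ij}>0$ and $h_i\ge0$. We write $J_{\max}=\max_{ij}J_{ij}$.

**Definition 2 (Monotone concave map).** Let $\mathcal X=[0,1]^N$. A continuously differentiable map $F:\mathcal X\to\mathcal X$ with Jacobian $B(x)$ is monotone concave if $B(x)\ge B(x')\ge0$ whenever $x\le x'$.

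For such a map, the iterates $F^t(\mathbf 1)$ decrease to the greatest fixed point $x^*$, and $x\le F(x)$ implies $x\le x^*$. We call $r(x)=x-F(x)$ the residual.

Dembo and Montanari (2010) used monotonicity and concavity to show that BP converges exponentially fast when the fields are bounded away from zero. Koehler (2019) removed that assumption. He proved that BP started from $\mathbf 1$ approaches the global Bethe optimum, with error at most $\sqrt{8mn(1+J_{\max})/t}$ after $t$ rounds. He also showed that the rate cannot beat $1/t^2$ in general. For high accuracy he gave a convex programming method with running time $\mathrm{poly}(n,\log(1/\varepsilon))$. Discretization methods allow fields of both signs, but they are polynomial in $1/\varepsilon$ (Korč et al., 2012; Weller and Jebara, 2013).

These results leave a gap. Can one method have both the nearly linear cost of BP and the logarithmic dependence on accuracy of convex programming, at all temperatures?

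We answer this question positively. The starting point is an idea of Mei et al. (2021): when curvature vanishes at the optimum, one should bound the linearization error by the local curvature, normalize the step by that curvature, and combine this with a Łojasiewicz inequality. We develop versions of both properties for fixed-point maps and prove them for BP and mean-field iteration. To our knowledge, this gives the first linear convergence rate for these problems whose factor is independent of the graph, the temperature and the fields. It also gives the first high-accuracy algorithm that runs in almost linear time.

Section 2 presents a motivating example. Section 3 defines the two properties and the algorithm, and Section 4 analyzes it. Sections 5 and 6 treat BP and mean-field iteration, and Section 7 concludes. Proofs are in the appendix.

## 2. Motivation

Consider a 3-regular graph with $h=0$ and $\tanh J_{ij}=1/2$, which is the critical temperature of BP. All messages stay equal, and the update is
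$$x\mapsto \frac{x}{1+x^2/4}.$$
Hence $x^*=0$ and $x_t^2\sim2/t$. The free energy error per vertex is $\frac{3}{32}x^4+O(x^6)$, so it decays like $1/t^2$.

This is the behavior of gradient descent on $x^4$, the basic example of Mei et al. (2021). Their remedy works here. The residual is $r(x)=x^3/(4+x^2)$, and dividing it by the local curvature $r'(x)$ gives
$$x\mapsto x-\frac{r(x)}{r'(x)}=\frac{8x}{12+x^2}\le\frac23\,x. \tag{1}$$

Two difficulties arise on general graphs. First, the free energy as a function of the messages typically has a saddle at $x^*$, so a descent analysis does not apply. Second, different parts of the graph can be at different distances from criticality, so one scalar cannot normalize all of them. We therefore use entrywise inequalities and a matrix normalizer.

## 3. Non-uniform Properties and the Normalized Iteration

Let $F$ be monotone concave. Integrating the Jacobian along a segment gives
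$$B(x')(x'-x)\le F(x')-F(x)\le B(x)(x'-x)\qquad\text{for }x\le x'. \tag{2}$$

### 3.1 Non-uniform Smoothness

**Definition 3 (NS).** $F$ satisfies non-uniform smoothness with coefficient $\kappa\in(0,1)$ if, for all $x\le x'$ in $\mathcal X$,
$$F(x')-F(x)-B(x')(x'-x)\le\kappa\,\big(B(x)-B(x')\big)(x'-x).$$

The left side is the error of linearizing at $x'$. In a critical direction, where $B(x)$ acts as the identity, the right side is $\kappa(I-B(x'))(x'-x)$. The error is then a fixed fraction of the local curvature, however small that curvature is. Concavity alone gives only $\kappa=1$.

### 3.2 Non-uniform Łojasiewicz Inequality

For $\lambda\in(0,1]$ define
$$F_\lambda=(1-\lambda)F+\lambda\mathbf 1,\qquad B_\lambda=(1-\lambda)B,$$
and let $z_\lambda$ be the greatest fixed point of $F_\lambda$.

**Definition 4 (NŁ).** $F$ satisfies the non-uniform Łojasiewicz inequality with constant $C$ if, for all $x\in\mathcal X$ and $\lambda\in(0,1]$,
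$$r(x)\le\lambda\,(\mathbf 1-F(x))\quad\Longrightarrow\quad x\le x^*+C\lambda^{1/3}\mathbf 1 .$$

This is a Łojasiewicz inequality in distance form: the residual dominates the cube of the distance, as it does for $x^4$. The residual is measured against the local scale $\mathbf 1-F(x)$. Only the excess over $x^*$ is controlled, since smaller fixed points may exist. The premise says $x\le F_\lambda(x)$, so NŁ is equivalent to $z_\lambda\le x^*+C\lambda^{1/3}\mathbf 1$ for all $\lambda$.

### 3.3 Geometry-aware Iteration

**Definition 5 (Geometry-aware normalized iteration, GNI).** Set $x^0=\mathbf 1$ and
$$x^{k+1}=x^k-\sum_{s\ge0}B(x^k)^s\,r(x^k).$$

Keeping only the term $s=0$ gives the plain iteration $x^{k+1}=F(x^k)$. When $I-B(x^k)$ is invertible, GNI is Newton's method for $r(x)=0$. The series also covers the singular case. For computation we use a regularized version that tolerates inexact linear solves.

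> **Algorithm 1 (Regularized GNI).**
>
> **Input:** $\lambda\in(0,1]$. Set $\zeta=(1-\kappa)\lambda^2/4$ and $u=\mathbf 1$.
>
> Repeat $\lceil\log(2/\lambda^2)/\log(1/\kappa)\rceil$ times:
> 1. Find $p$ with $\|p-(I-B_\lambda(u))^{-1}(u-F_\lambda(u))\|_\infty\le\zeta$.
> 2. Set $u\leftarrow\min(\mathbf 1,\;u-p+\zeta\mathbf 1)$.
>
> **Output:** $u$.

## 4. Non-uniform Analysis

**Theorem 1.** Let $F$ be monotone concave and satisfy NS with coefficient $\kappa$.

- **(1a)** GNI is well defined, $x^*\le x^{k+1}\le x^k$, and $r\ge0$ on the segment from $x^k$ to $x^{k+1}$.
- **(1b)** For all $k\ge0$ and $\lambda\in(0,1]$,
$$x^k\le z_\lambda+\frac{\kappa^k}{\lambda}(z_\lambda-x^*).$$
In particular, $0\le x^k-x^*\le2(z_{\kappa^k}-x^*)$.
- **(2)** If $F$ also satisfies NŁ with constant $C$, then $\|x^k-x^*\|_\infty\le2C\kappa^{k/3}$.
- **(3)** Algorithm 1 is well defined, and its output satisfies $z_\lambda\le u\le z_\lambda+\lambda\mathbf 1$.

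Part (1b) says that the error after $k$ steps is at most twice the effect of perturbing the map by $\kappa^k$. It involves neither the dimension nor a spectral gap.

**Remark 1.** Monotone convergence of Newton's method, as in (1a), is classical (Ortega and Rheinboldt, 1970). Esparza et al. (2010) proved linear convergence for positive polynomial systems after an instance-dependent threshold. Etessami et al. (2012) obtained polynomial running time for probabilistic polynomial systems. Our proof borrows their device of measuring the error against a vector $d$ with $Bd\le d$. The new points are the NS property, which applies to the non-polynomial BP map, and the use of $z_\lambda$ as the reference point, which removes the threshold.

### 4.1 Lower Bounds for Simpler Approaches

Mei et al. (2021) normalize by a scalar. For BP this is not enough, even with momentum or arbitrary extrapolation.

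**Proposition 1.** For every $T\ge1$ there is a ferromagnetic model with $m=2T+1$ and $\cosh^2J_{\max}\le2T$ whose BP map $F$ has the following property. Every sequence in $\mathcal X$ with $x^0=\mathbf 1$ and
$$x^{k+1}\in\mathrm{Span}\{x^j,F(x^j):j\le k\}$$
satisfies $\|x^k-x^*\|_\infty\ge1/16$ for all $k\le T$.

On this model such methods need $\Omega(m)$ rounds of message passing, whereas Theorem 2 below shows that GNI needs $O(\log m)$ steps. The next result shows that NS cannot be dropped from Theorem 1.

**Proposition 2.** For every $N\ge2$ there is a monotone concave map on $[0,1]^N$ that satisfies NŁ with $C=N$, and for which GNI has $\|x^k-x^*\|_\infty\ge1/2$ for all $k<N$.

## 5. Belief Propagation

### 5.1 Settings and Notations

Let $\theta_{ij}=\tanh J_{ij}$ and $\tau_i=\tanh h_i$, and let $\partial i$ be the set of neighbors of $i$. Define
$$a\oplus b=\frac{a+b}{1+ab},$$
so that $\tanh u\oplus\tanh v=\tanh(u+v)$. There is one message $x_{i\to j}\in[0,1]$ for each directed edge, so $N=2m$. The BP map is
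$$F_{i\to j}(x)=\tau_i\oplus\bigoplus_{k\in\partial i\setminus j}\theta_{ik}x_{k\to i}.$$
BP estimates the mean of spin $i$ by $\mu_i(x)=\tau_i\oplus\bigoplus_{k\in\partial i}\theta_{ik}x_{k\to i}$. It estimates the log-partition function by
$$\Phi(x)=\sum_i\log\Big[e^{h_i}\prod_{j\in\partial i}(1+\theta_{ij}x_{j\to i})+e^{-h_i}\prod_{j\in\partial i}(1-\theta_{ij}x_{j\to i})\Big]+\sum_{ij\in E}\log\frac{\cosh J_{ij}}{1+\theta_{ij}x_{i\to j}x_{j\to i}}.$$

The Bethe optimum $\Phi^*$ is the maximum of
$$\sum_{ij\in E}\big(J_{ij}\mathbb E_{P_{ij}}[s_is_j]+H(P_{ij})\big)+\sum_i\big(h_i\mathbb E_{P_i}[s_i]-(|\partial i|-1)H(P_i)\big)$$
over locally consistent vertex and edge distributions, where $H$ is entropy. Koehler (2019, Theorem 1.3) proves that
$$0\le\Phi^*-\Phi(F^t(\mathbf 1))\le\sqrt{8mn(1+J_{\max})/t}.$$
We use only the consequence $\Phi(x^*)=\Phi^*$.

### 5.2 Linear Convergence

The first key finding is that BP satisfies NS with the same coefficient on every model.

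**Lemma 1 (NS).** The BP map is monotone concave and satisfies NS with $\kappa=2/3$.

For NŁ we must control the linearization at $x^*$. It is similar to a weighted non-backtracking matrix with spectral radius at most one. A general nonnegative matrix with this spectral radius can have an exponentially large resolvent. Symmetry under edge reversal rules this out.

**Lemma 2 (Resolvent bound).** Let $0\le\rho_{ij}=\rho_{ji}\le\bar\theta<1$, and define $A$ by $(Av)_{i\to j}=\sum_{k\in\partial i\setminus j}\rho_{ik}v_{k\to i}$. If $A$ has spectral radius at most one, then
$$\|(I-sA)^{-1}\|_\infty\le\frac{32m^2}{(1-\bar\theta)(1-s)}\qquad\text{for all }s\in[0,1).$$

**Lemma 3 (NŁ).** The BP map satisfies NŁ with $C=128\,nm^2\cosh^4J_{\max}$.

Combining these lemmas with Theorem 1 gives global linear convergence.

**Theorem 2.** For every ferromagnetic model and every $k\ge0$, GNI applied to the BP map satisfies
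$$0\le\Phi^*-\Phi(x^k)\le4\Big(\sum_{ij\in E}\theta_{ij}\Big)(2/3)^{k/2}\le4m\,(2/3)^{k/2}$$
and
$$\|x^k-x^*\|_\infty\le256\,nm^2\cosh^4(J_{\max})\,(2/3)^{k/3}.$$

**Remark 2.** The example of Section 2 has $z_\lambda\sim(4\lambda)^{1/3}$, so the exponent in Lemma 3 is optimal. By (1), its messages contract by a factor tending to $2/3$, so GNI is no faster than linear in the worst case. We have not optimized the prefactors or the exponents $k/2$ and $k/3$.

### 5.3 Almost Linear Time

We count arithmetic operations on real numbers, with elementary functions evaluated at unit cost. We use the following linear solver.

**Theorem 3 (Ahmadinejad et al., 2019, Theorems 2 and 5).** Let $A\ge0$ have spectral radius less than one, with dimension and number of nonzero entries $O(m)$. Let $M=I-A$ and $\Gamma\ge\max(\|M^{-1}\|_\infty,\|M^{-1}\|_1)$. A randomized algorithm running in time $m^{1+o(1)}\mathrm{polylog}(\Gamma/\delta)$ computes and applies an operator $P$ which, with high probability, satisfies $\mathbb E\|b-MP(b)\|_2\le\delta\|b\|_2$ for every $b$.

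The BP Jacobian has $\sum_i|\partial i|(|\partial i|-1)$ nonzero entries, which can be far more than $m$. Auxiliary variables remove this obstacle.

**Lemma 4 (Cost of a step).** For the BP map, one iteration of Algorithm 1 takes expected time $m^{1+o(1)}\mathrm{polylog}(2/\lambda)$.

**Theorem 4.** Consider any ferromagnetic model and $\varepsilon\in(0,1/2)$.

- **(1)** With $\lambda=\varepsilon/(4m)$, Algorithm 1 returns $u$ with $|\Phi(u)-\Phi^*|\le\varepsilon$. Its expected time is $m^{1+o(1)}\mathrm{polylog}(1/\varepsilon)$, independently of $J$ and $h$.
- **(2)** With $\lambda=(\varepsilon/(2nC))^3$ and $C$ from Lemma 3, every message of $u$ and every mean $\mu_i(u)$ is within $\varepsilon$ of its value at $x^*$. The expected time is $m^{1+o(1)}\mathrm{poly}(J_{\max},\log(1/\varepsilon))$.

The output is always correct, and only the running time is random.

**Remark 3.** For $\varepsilon=m^{-O(1)}$, part (1) is within a factor $m^{o(1)}$ of the time needed to read the input. For comparison, plain BP takes $\Theta(m\sqrt{m/\varepsilon})$ time on the example of Section 2.

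## 6. Mean-field Iteration

### 6.1 Settings and Notations

Let $J$ be the symmetric coupling matrix, with zeros off the edge set. The mean-field map on $[0,1]^n$ is $F(x)=\tanh(Jx+h)$. Its objective is
$$\Phi_{\rm MF}(x)=\tfrac12x^\top Jx+h^\top x+\sum_iH_2\Big(\frac{1+x_i}2\Big),$$
where $H_2$ is binary entropy in nats. Koehler (2019, Theorem 1.2) proves that $\Phi_{\rm MF}(F^t(\mathbf 1))$ converges to the global maximum, with error $O\big(((\|J\|_1+\|h\|_1)/t)^{4/3}\big)$ in entrywise norms. Hence $x^*$ is a global maximizer. He also shows that the rate can be as slow as $1/t^2$.

### 6.2 Linear Convergence

**Lemma 5 (NS and NŁ).** The mean-field map is monotone concave and satisfies NS with $\kappa=2/3$. Moreover $\|z_\lambda-x^*\|_4\le2n^{1/4}\lambda^{1/3}$, so NŁ holds with $C=2n^{1/4}$.

**Theorem 5.** For every ferromagnetic model and every $k\ge0$, GNI applied to the mean-field map satisfies
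$$\|x^k-x^*\|_4\le4n^{1/4}(2/3)^{k/3},\qquad0\le\Phi_{\rm MF}(x^*)-\Phi_{\rm MF}(x^k)\le3n\,(2/3)^{k/6}.$$
Algorithm 1 computes both $x^*$, in the maximum norm, and $\Phi_{\rm MF}(x^*)$ to accuracy $\varepsilon\in(0,1/2)$ in expected time $m^{1+o(1)}\mathrm{polylog}(1/\varepsilon)$.

None of these bounds depends on $J$ or $h$.

## 7. Conclusions and Future Work

BP slows down at a ferromagnetic phase transition because the curvature vanishes. Normalizing by that curvature restores linear convergence with a universal factor, and each normalized step takes almost linear time. This settles the arithmetic complexity of computing the Bethe and mean-field optima of ferromagnets to inverse-polynomial accuracy, up to a factor $m^{o(1)}$.

Three questions remain. Fields of both signs destroy concavity and are not covered. The bound for BP messages, unlike the bound for the free energy, depends on $J_{\max}$, and we do not know whether GNI needs this dependence. Finally, we have not analyzed bit complexity.

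---

# Appendix

Appendix A proves the general results of Section 4. Appendix B proves the results for BP, and Appendix C those for mean-field iteration. Appendix D contains two supporting lemmas used in both applications.

## A. Proofs for Section 4

### A.1 The Regularized Fixed Points

**Lemma 6.** Let $F$ be monotone concave, $\lambda\in(0,1]$ and $z=z_\lambda$.

- (a) We have $z\ge x^*$, $z\ge\lambda\mathbf 1$ and $0\le r(z)\le\lambda\mathbf 1$.
- (b) We have $B_\lambda(z)z\le z-\lambda\mathbf 1$. For every $x\in\mathcal X$ with $x\ge z$, the inverse $(I-B_\lambda(x))^{-1}$ exists, is nonnegative, and has $\infty$-norm at most $1/\lambda$.
- (c) The vector $d=z-x^*$ satisfies $B_\lambda(z)d\le d$ and $d\ge\lambda(\mathbf 1-x^*)$.
- (d) The path $\lambda\mapsto z_\lambda$ is nondecreasing and locally Lipschitz on $(0,1]$. It has $z_1=\mathbf 1$ and tends to $x^*$ as $\lambda\downarrow0$.

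*Proof.* (a) The first claim follows from $x^*\le F_\lambda(x^*)$. The others follow from $z=F(z)+\lambda(\mathbf 1-F(z))$.

(b) By (2), $B_\lambda(z)z\le F_\lambda(z)-F_\lambda(0)\le z-\lambda\mathbf 1$. Let $Q=B_\lambda(x)$. Since $0\le Q\le B_\lambda(z)$, we have $\lambda\mathbf 1\le z-Qz$. Therefore
$$\lambda\sum_{s<S}Q^s\mathbf 1\le z-Q^Sz\le\mathbf 1\qquad\text{for every }S.$$
So the Neumann series converges and has the stated norm.

(c) By (2),
$$d=(1-\lambda)(F(z)-F(x^*))+\lambda(\mathbf 1-x^*)\ge B_\lambda(z)d+\lambda(\mathbf 1-x^*).$$
Both terms on the right are nonnegative.

(d) Since $F\le\mathbf 1$, the map $F_\lambda$ is nondecreasing in $\lambda$, and so is $z_\lambda$. For $\lambda<\lambda'$, (2) gives
$$z_{\lambda'}-z_\lambda\le(\lambda'-\lambda)\mathbf 1+B_\lambda(z_\lambda)(z_{\lambda'}-z_\lambda).$$
By (b), $\|z_{\lambda'}-z_\lambda\|_\infty\le(\lambda'-\lambda)/\lambda$. The limit as $\lambda\downarrow0$ is a fixed point of $F$ that dominates $x^*$, so it equals $x^*$. ∎

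The next lemma is where the curvature in NS cancels against the normalizer.

**Lemma 7 (Contraction).** Assume also NS with coefficient $\kappa$, and let $z=z_\lambda$. Let $x\in\mathcal X$ and $d$ satisfy $0\le x-z\le d$ and $B_\lambda(z)d\le d$. If $y\in\mathbb R^N$ satisfies
$$y\le F_\lambda(x)+B_\lambda(x)(y-x), \tag{3}$$
then $y-z\le\kappa d$. If (3) is an equality, then also $y\ge z$.

*Proof.* Let $R=F_\lambda(x)-F_\lambda(z)-B_\lambda(x)(x-z)$. Then (3) reads $(I-B_\lambda(x))(y-z)\le R$. By (2), NS and $B_\lambda(z)\ge B_\lambda(x)$,
$$0\le R\le\kappa\big(B_\lambda(z)-B_\lambda(x)\big)(x-z)\le\kappa\big(B_\lambda(z)-B_\lambda(x)\big)d\le\kappa\big(I-B_\lambda(x)\big)d.$$
Both claims follow on multiplying by the nonnegative matrix $(I-B_\lambda(x))^{-1}$. ∎

### A.2 Proof of Theorem 1

**(1a)** Suppose that $x\in\mathcal X$, $x\ge x^*$ and $r=r(x)\ge0$. This holds for $x=\mathbf 1$. Put $e=x-x^*$ and $B=B(x)$.

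By (2), $Be\le F(x)-x^*=e-r$. Hence $\sum_{s<S}B^sr\le e-B^Se\le e$ for all $S$. So $p=\sum_sB^sr$ exists, with $0\le p\le e$ and $p=r+Bp$.

For $t\in[0,1]$, (2) gives $F(x-tp)\le F(x)-tBp$. Therefore $r(x-tp)\ge(1-t)r\ge0$. The claim follows by induction.

**(1b)** Let $z=z_\lambda$ and $d_k=(\kappa^k/\lambda)(z-x^*)$. We show by induction that $x^k-z\le d_k$. For $k=0$, Lemma 6(c) gives $\mathbf 1-z\le\mathbf 1-x^*\le d_0$.

For the induction step, let $x=x^k$, $y=x^{k+1}$ and $x'=\max(x,z)$. Then $y\le x\le x'$ and $0\le x'-z\le d_k$. The identity $p=r+Bp$ gives $y=F(x)-B(x)(x-y)$. By (2) and $B(x')\le B(x)$,
$$\begin{aligned}F(x')+B(x')(y-x')&=\big[F(x')-B(x')(x'-x)\big]-B(x')(x-y)\\&\ge F(x)-B(x)(x-y)=y.\end{aligned}$$
Multiply this by $1-\lambda$ and add $\lambda\mathbf 1\ge\lambda y$. The result is (3) at the point $x'$. Lemmas 6(c) and 7 now give $y-z\le\kappa d_k=d_{k+1}$.

The second statement is the case $\lambda=\kappa^k$.

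**(2)** Apply NŁ to $z_{\kappa^k}$ in (1b).

**(3)** Let $u^k$ be the iterates and $z=z_\lambda$. We show that $z\le u^k\le z+c_kz$, where $c_0=1/\lambda$ and $c_{k+1}=\kappa c_k+2\zeta/\lambda$. The case $k=0$ follows from $z\ge\lambda\mathbf 1$.

Given the claim for $k$, Lemma 6(b) shows that the exact update
$$y=u^k-(I-B_\lambda(u^k))^{-1}(u^k-F_\lambda(u^k))$$
exists. It satisfies (3) with equality. Lemma 7 with $d=c_kz$ gives $z\le y\le z+\kappa c_kz$. The computed vector satisfies
$$y\le u^k-p+\zeta\mathbf 1\le y+2\zeta\mathbf 1\le y+(2\zeta/\lambda)z.$$
Taking the minimum with $\mathbf 1$ keeps it above $z$, which completes the induction. At the last iteration,
$$c_k\le\frac{\kappa^k}{\lambda}+\frac{2\zeta}{\lambda(1-\kappa)}\le\lambda.\qquad∎$$

### A.3 Proofs of the Lower Bounds

**Proof of Proposition 1.** Take the cycle on $\{0,\dots,2T\}$ with $\theta_{ij}=\theta=2^{-1/T}$. Let $\tau_0=1/2$ and let all other fields vanish. Then $\cosh^2J_{\max}=1/(1-4^{-1/T})\le2T$.

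Write $x_l$ for the clockwise message leaving vertex $l$. For $1\le l\le2T$ we have $F_l(x)=\theta x_{l-1}$. By induction on $k$, the entries $x^k_l$ with $k\le l\le2T$ are all equal. In particular, $x^k_T=x^k_{2T}$ for $k\le T$.

On the other hand, $x^*_l=\theta^lx_0^*$ and $x_0^*\ge1/2$. Hence $x^*_T-x^*_{2T}=x^*_0/4\ge1/8$, and one of these two entries has error at least $1/16$. ∎

**Proof of Proposition 2.** Choose $1>c_2>\dots>c_N\ge1/2$. Let $F_1=0$ and $F_a(x)=g_a(x_{a-1})$ for $a\ge2$. Here $g_a$ is a smooth, concave, nondecreasing minorant of $\min(c_a,\cdot)$ that agrees with it outside a sufficiently small neighborhood of $c_a$.

Then $x^*=0$. Also $z_{\lambda,1}=\lambda$ and $z_{\lambda,a}\le z_{\lambda,a-1}+\lambda$, so $z_\lambda\le N\lambda\mathbf 1$ and NŁ holds with $C=N$.

Row $a$ of the Jacobian vanishes while $x_{a-1}$ equals $1$ or $c_{a-1}$. Induction gives $x^k=(0,\dots,0,c_{k+1},\dots,c_N)$ for $1\le k<N$. ∎

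## B. Proofs for Section 5

We use the identities
$$\frac{\partial(a\oplus b)}{\partial a}=\frac{1-b^2}{(1+ab)^2},\qquad(a\oplus b)-a=\frac{b(1-a^2)}{1+ab},\qquad1-(a\oplus b)^2=\frac{(1-a^2)(1-b^2)}{(1+ab)^2}. \tag{4}$$

### B.1 Proof of Lemma 1 (NS)

For distinct $j,k\in\partial i$, put
$$t=\theta_{ik}x_{k\to i},\qquad g=\tau_i\oplus\bigoplus_{l\in\partial i\setminus\{j,k\}}\theta_{il}x_{l\to i}.$$
By (4), the nonzero entries of the Jacobian are
$$B_{i\to j,\,k\to i}=\theta_{ik}PQ,\qquad P=1-g^2,\qquad Q=(1+tg)^{-2}.$$
Both $t$ and $g$ are nondecreasing in $x$. So $P$ and $Q$ are nonnegative and nonincreasing, and $F$ is monotone concave.

Fix $x\le x'$ and view all quantities as functions of $s\in[0,1]$ along $x+s(x'-x)$. Subscripts $0$ and $1$ denote endpoint values. The function $g$ has the same form as a coordinate of $F$, so its partial derivatives are nonnegative and nonincreasing. Thus $g$ is concave in $s$, while $t$ is affine.

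Let $q=s^2$. Apply Lemma 8(a) to the products $g\cdot g$ and $t\cdot g$, and use that $v\mapsto(1+v)^{-2}$ is decreasing and convex. This gives
$$P\le(1-q)P_0+qP_1,\qquad Q\le(1-q)Q_0+qQ_1.$$
Multiplying these inequalities,
$$PQ\le(1-q)P_0Q_0+qP_1Q_1-q(1-q)(P_0-P_1)(Q_0-Q_1)\le(1-q)P_0Q_0+qP_1Q_1.$$
Lemma 8(b) now gives NS with $\kappa=2/3$. ∎

### B.2 Proof of Lemma 2 (Resolvent Bound)

We use the edge-reversal symmetry of non-backtracking matrices (see Bordenave et al., 2015). We combine it with a differential inequality of the kind used for susceptibilities by Aizenman (1982).

Define the symmetric bilinear form $\langle u,v\rangle=\sum_{i\to j}\rho_{ij}u_{i\to j}v_{j\to i}$. The expression
$$\langle Au,v\rangle=\sum_i\ \sum_{j,k\in\partial i,\ j\ne k}\rho_{ij}\rho_{ik}\,u_{k\to i}v_{j\to i}$$
is symmetric in $u$ and $v$. So $A$ is self-adjoint for this form. For $s\in[0,1)$ let
$$g(s)=(I-sA)^{-1}\mathbf 1,\qquad W(s)=\|g(s)\|_\infty,\qquad\chi(s)=s\langle\mathbf 1,g(s)\rangle.$$
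The resolvent is nonnegative, so $W(s)=\|(I-sA)^{-1}\|_\infty$, and $W$ is nondecreasing. Since $\frac{d}{ds}[s(I-sA)^{-1}]=(I-sA)^{-2}$, self-adjointness gives $\chi'=\langle g,g\rangle$.

Fix $s_0\in[0,1)$. If $W(s_0)<2/(1-\bar\theta)$, the claimed bound holds at $s_0$. Otherwise $W(s)\ge2/(1-\bar\theta)$ for all $s\in[s_0,1)$.

For such an $s$, choose an edge $i\to j$ with $g_{i\to j}=W$. Put $t_l=s\rho_{il}g_{l\to i}$ for $l\in\partial i\setminus j$, and let $S=\sum_lt_l$. The equation $g=\mathbf 1+sAg$ gives
$$S=W-1\ge\frac W2,\qquad g_{i\to l}\ge S-t_l\ge W-1-\bar\theta W\ge\frac{(1-\bar\theta)W}{2}.$$
Keeping only the edges $i\to l$ in $\langle g,g\rangle$, we obtain
$$\chi'\ge\sum_lt_l\,g_{i\to l}\ge\frac{(1-\bar\theta)W^2}{4}.$$
We also have $W/2\le S\le\chi\le2mW$. Hence
$$-\Big(\frac1\chi\Big)'\ge\frac{1-\bar\theta}{16m^2}\qquad\text{on }[s_0,1).$$
The function $1/\chi$ is positive on this interval. Integrating up to $1$ gives $1/\chi(s_0)\ge(1-\bar\theta)(1-s_0)/(16m^2)$. The claim follows from $W\le2\chi$. ∎

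### B.3 Proof of Lemma 3 (NŁ)

For $\lambda>1/2$ we have $C\lambda^{1/3}\ge1$, so assume $\lambda\le1/2$. Write
$$c=\cosh J_{\max},\qquad\bar\theta=\tanh J_{\max},\qquad\eta=\operatorname{artanh}\lambda\le2\lambda,\qquad z=z_\lambda.$$
All entries of $F$ are below one, and hence so are those of $z$ and $x^*$. Let $y^*=\operatorname{artanh}x^*$ and $\Delta=\operatorname{artanh}z-y^*\ge0$.

**Step 1: a recursion for $\Delta$.** By (4), $z=F(z)+\lambda(\mathbf 1-F(z))\le F(z)\oplus\lambda$. Put $f_{ik}(y)=\operatorname{artanh}(\theta_{ik}\tanh y)$. Applying $\operatorname{artanh}$ and subtracting the fixed-point equation for $y^*$ gives
$$\Delta_{i\to j}\le\eta+\sum_{k\in\partial i\setminus j}\big[f_{ik}(y^*_{k\to i}+\Delta_{k\to i})-f_{ik}(y^*_{k\to i})\big].$$
With $\gamma=1-\theta_{ik}^2\in[c^{-2},1]$, we have $f'_{ik}(y)=\theta_{ik}/(1+\gamma\sinh^2y)$.

For $y,u\ge0$ we have $\sinh^2(y+u)\ge\sinh^2y+\cosh^2y\,\sinh^2u$ and $\sinh(u)/c\ge\sinh(u/c)$. Therefore
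$$1+\gamma\sinh^2(y+u)\ge(1+\gamma\sinh^2y)(1+\gamma\sinh^2u)\ge(1+\gamma\sinh^2y)\cosh^2(u/c).$$
So $f'_{ik}(y+u)\le f'_{ik}(y)/\cosh^2(u/c)$. Integrating in $u$ yields
$$\Delta_{i\to j}\le\eta+c\sum_{k\in\partial i\setminus j}f'_{ik}(y^*_{k\to i})\tanh(\Delta_{k\to i}/c). \tag{5}$$

**Step 2: symmetrization.** We rescale so that the weights become edge correlations, as in Watanabe and Fukumizu (2009). Let $\sigma_i=\sqrt{1-\mu_i(x^*)^2}\in(0,1]$.

For an edge $ik$, write $a=x^*_{i\to k}$, $a'=x^*_{k\to i}$ and $\theta=\theta_{ik}$. Since $\mu_i(x^*)=a\oplus\theta a'$, (4) gives the first of the identities
$$\sigma_i^2=\frac{(1-a^2)(1-\theta^2a'^2)}{(1+\theta aa')^2},\qquad f'_{ik}(y^*_{k\to i})=\frac{\theta(1-a'^2)}{1-\theta^2a'^2}. \tag{6}$$
Their product is symmetric in $a$ and $a'$. Hence
$$\rho_{ik}:=\frac{\sigma_i}{\sigma_k}f'_{ik}(y^*_{k\to i})$$
satisfies $\rho_{ik}=\rho_{ki}$. Moreover $\rho_{ik}^2=f'_{ik}(y^*_{k\to i})f'_{ik}(y^*_{i\to k})\le\bar\theta^2$.

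Let $A$ be the matrix of Lemma 2 with these weights. The chain rule gives $A=DB(x^*)D^{-1}$, where $D$ is diagonal with entries $D_{i\to j}=\sigma_i/(1-(x^*_{i\to j})^2)$. By Lemma 9, $A$ has spectral radius at most one.

Set $b_{i\to j}=\sigma_i\Delta_{i\to j}/c$. Multiply (5) by $\sigma_i/c\le1$ and use $\sigma\tanh v\le\tanh(\sigma v)$ for $\sigma\in[0,1]$ and $v\ge0$. This gives
$$b\le\eta\mathbf 1+A\tanh b. \tag{7}$$

**Step 3: solving (7).** For $\alpha\in(0,1)$ and $v\ge0$,
$$\tanh v\le(1-\alpha)v+\alpha^{3/2}.$$
Indeed, $\tanh v-(1-\alpha)v$ is largest where $\tanh v=\sqrt\alpha$, and there $v\ge\sqrt\alpha$.

Take $\alpha=\lambda^{2/3}$. Since $A\mathbf 1\le(n-2)\mathbf 1$, (7) gives $(I-(1-\alpha)A)b\le n\lambda\mathbf 1$. Lemma 2 and $1/(1-\bar\theta)\le2c^2$ now imply
$$\|b\|_\infty\le64\,nm^2c^2\lambda^{1/3}.$$
Finally, let $a=x^*_{i\to j}$. By (6), $\sigma_i\ge\sqrt{1-a^2}/(2c)$. Concavity of $\tanh$ on $[0,\infty)$ gives
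$$z_{i\to j}-a\le(1-a^2)\Delta_{i\to j}=\frac{c\,(1-a^2)}{\sigma_i}\,b_{i\to j}\le2c^2b_{i\to j}\le128\,nm^2c^4\lambda^{1/3}.\qquad∎$$

### B.4 Proof of Theorem 2

The bound on the messages follows from Theorem 1(2) and Lemmas 1 and 3.

For the free energy, differentiation gives
$$\frac{\partial\Phi}{\partial x_{j\to i}}=\frac{\theta_{ij}F_{i\to j}}{1+\theta_{ij}F_{i\to j}x_{j\to i}}-\frac{\theta_{ij}x_{i\to j}}{1+\theta_{ij}x_{i\to j}x_{j\to i}}=\frac{-\theta_{ij}\,r_{i\to j}(x)}{(1+\theta_{ij}F_{i\to j}x_{j\to i})(1+\theta_{ij}x_{i\to j}x_{j\to i})}. \tag{8}$$
Let $L=2\sum_{ij\in E}\theta_{ij}\le2m$. We record three facts.

1. By (8), $\Phi$ is $L$-Lipschitz on $\mathcal X$ in the maximum norm.
2. By (8), $\Phi$ is nonincreasing along any locally Lipschitz, entrywise nondecreasing path on which $r\ge0$. Koehler (2019) uses the same sign property.
3. If $r(x)\ge0$ and $r(x')\ge0$, then $r(\min(x,x'))\ge0$, because $F$ is monotone.

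Integrate (8) along the path $(z_{\lambda'})_{0<\lambda'\le\lambda}$. By Lemma 6, $0\le r\le\lambda\mathbf 1$ on this path, and each coordinate increases by at most one. Hence
$$0\le\Phi^*-\Phi(z_\lambda)\le L\lambda. \tag{9}$$

The path $\lambda\mapsto\min(x^k,z_\lambda)$ increases from $x^*$ to $x^k$ and has $r\ge0$. Therefore $\Phi(x^k)\le\Phi^*$.

For the other inequality, fix $\lambda$ and put $w=\min(x^k,z_\lambda)$. Consider the polygonal path through $x^k,x^{k-1},\dots,x^0=\mathbf 1$, and take its entrywise minimum with $z_\lambda$. This path increases from $w$ to $z_\lambda$, and it has $r\ge0$ by Theorem 1(a) and fact 3. So $\Phi(w)\ge\Phi(z_\lambda)$.

Theorem 1(b) gives $\|x^k-w\|_\infty\le(2/3)^k/\lambda$. Together with (9) and fact 1,
$$\Phi^*-\Phi(x^k)\le L\lambda+L\,(2/3)^k/\lambda.$$
Choose $\lambda=(2/3)^{k/2}$. ∎

### B.5 Proofs of Lemma 4 and Theorem 4

**Proof of Lemma 4.** List the neighbors of $i$ as $j_1,\dots,j_d$, and put $t_l=\theta_{ij_l}u_{j_l\to i}$. Define prefix and suffix values by
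$$P_0=\tau_i,\qquad P_l=P_{l-1}\oplus t_l,\qquad S_{d+1}=0,\qquad S_l=t_l\oplus S_{l+1}.$$
Then $F_{i\to j_l}=P_{l-1}\oplus S_{l+1}$. Over all vertices there are $4m$ auxiliary variables $P_l,S_l$ with $1\le l\le d$.

Collect the partial derivatives of these formulas at $u$ in three matrices:

- $U$, of auxiliary variables with respect to messages;
- $T$, of auxiliary variables with respect to auxiliary variables;
- $V$, of $F_\lambda$ with respect to auxiliary variables.

They can be computed in $O(m)$ time, and their entries lie in $[0,1]$ by (4). Each row of $U$ or $T$ has at most one nonzero entry, and each row of $V$ has at most two. Also $T^n=0$, so $(I-T)^{-1}\ge0$ has $\infty$-norm at most $n$. The chain rule gives $B_\lambda(u)=V(I-T)^{-1}U$.

Let
$$\hat A=\begin{pmatrix}0&V\\U&T\end{pmatrix},\qquad M=I-\hat A.$$
The system $M(p,w)=(q,q')$ is equivalent to
$$(I-B_\lambda(u))p=q+V(I-T)^{-1}q',\qquad w=(I-T)^{-1}(Up+q').$$
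The iterates satisfy $u\ge z_\lambda$. So Lemma 6(b) shows that $M^{-1}$ exists, is nonnegative, and satisfies $\|M^{-1}\|_\infty\le4n^2/\lambda$. The dimension is $6m$, so $\Gamma=24mn^2/\lambda$ bounds both norms in Theorem 3. The vector $v=M^{-1}\mathbf 1\ge\mathbf 1$ satisfies $\hat Av=v-\mathbf 1$, so $\hat A$ has spectral radius less than one.

Apply Theorem 3 to $b=(u-F_\lambda(u),0)$, which has $\|b\|_2\le\sqrt{2m}$, with $\delta=\zeta/(4\Gamma\sqrt{2m})$. By Markov's inequality, the output has residual norm at most $\zeta/\Gamma$ with at least constant probability. We check this in $O(m)$ time and repeat on failure. An accepted output is within $\zeta$ of $M^{-1}b$ in the maximum norm, so its first block is a valid $p$. ∎

**Proof of Theorem 4.** Algorithm 1 runs $O(\log(2/\lambda))$ iterations, so both running times follow from Lemma 4. By Theorem 1(3), $\|u-z_\lambda\|_\infty\le\lambda$.

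For (1), the Lipschitz bound and (9) give $|\Phi(u)-\Phi^*|\le2L\lambda\le\varepsilon$.

For (2), Lemma 3 gives $\|u-x^*\|_\infty\le\lambda+C\lambda^{1/3}\le\varepsilon/n$. Each $\mu_i$ depends on fewer than $n$ messages, and its partial derivatives lie in $[0,1]$. Hence $|\mu_i(u)-\mu_i(x^*)|\le\varepsilon$. ∎

## C. Proofs for Section 6

**Proof of Lemma 5.** The Jacobian has entries $B_{ij}(x)=(1-F_i(x)^2)J_{ij}$. They are nonnegative and nonincreasing in $x$. Along an increasing segment, each $F_i$ is nonnegative, nondecreasing and concave. Lemma 8(a) applied to $F_i\cdot F_i$, followed by Lemma 8(b), gives NS with $\kappa=2/3$.

The bound on $z_\lambda$ is trivial for $\lambda>1/2$. For $\lambda\le1/2$, put
$$z=z_\lambda,\qquad\eta=\operatorname{artanh}\lambda\le2\lambda,\qquad\Delta=\operatorname{artanh}z-\operatorname{artanh}x^*,$$
$$\sigma_i=\sqrt{1-(x_i^*)^2},\qquad w_i=\tanh(\sigma_i\Delta_i).$$
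As in Appendix B.3, $z\le F(z)\oplus\lambda$. Hence $\Delta\le\eta\mathbf 1+J(z-x^*)$. By (4),
$$0\le z_i-x_i^*\le\sigma_i^2\tanh\Delta_i\le\sigma_iw_i.$$
Therefore
$$\operatorname{artanh}w\le\eta\mathbf 1+Aw,\qquad A=\mathrm{diag}(\sigma)\,J\,\mathrm{diag}(\sigma).$$
The matrix $A$ is symmetric and similar to $B(x^*)$. So Lemma 9 gives $w^\top Aw\le\|w\|_2^2$. Take the inner product with $w$ and use $\operatorname{artanh}v\ge v+v^3/3$ to get
$$\tfrac13\|w\|_4^4\le\eta\|w\|_1\le2\lambda\,n^{3/4}\|w\|_4.$$
Thus $\|z-x^*\|_4\le\|w\|_4\le(6\lambda)^{1/3}n^{1/4}\le2n^{1/4}\lambda^{1/3}$. ∎

**Proof of Theorem 5.** The first bound follows from Theorem 1(b) and Lemma 5.

For $x\ge x^*$, the quadratic and linear terms of $\Phi_{\rm MF}$ are at least their values at $x^*$. The function $H_2$ is symmetric about $1/2$, subadditive, and bounded by $2\sqrt p$ at $p$. Hence
$$0\le\Phi_{\rm MF}(x^*)-\Phi_{\rm MF}(x)\le\sum_iH_2\Big(\frac{x_i-x_i^*}{2}\Big)\le n\sqrt{2\,n^{-1/4}\|x-x^*\|_4}. \tag{10}$$
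Substituting the first bound gives the second.

Run Algorithm 1 with $\lambda=(\varepsilon^2/(6n^3))^3$. Its output has $u\ge x^*$ and
$$\|u-x^*\|_\infty\le3n^{1/4}\lambda^{1/3}\le\frac{\varepsilon^2}{2n^2}.$$
By (10), its objective error is at most $\varepsilon$.

Each matrix $B_\lambda(u)$ has at most $2m$ nonzero entries. By the proof of Lemma 6(b), it satisfies the hypotheses of Theorem 3 with $\Gamma=n/\lambda$. We solve and check each system as in Lemma 4. ∎

## D. Supporting Results

**Lemma 8.**

- (a) If $f,g:[0,1]\to[0,\infty)$ are nondecreasing and concave, then
$$f(s)g(s)\ge(1-s^2)f(0)g(0)+s^2f(1)g(1).$$
- (b) Suppose that, for all $x\le x'$ and $s\in[0,1]$,
$$B(x+s(x'-x))\le(1-s^2)B(x)+s^2B(x').$$
Then $F$ satisfies NS with $\kappa=2/3$.

*Proof.* (a) Let $\delta_f=f(1)-f(0)\ge0$ and $\delta_g=g(1)-g(0)\ge0$. Each function lies above its chord, so
$$f(s)g(s)\ge f(0)g(0)+s\big(f(0)\delta_g+g(0)\delta_f\big)+s^2\delta_f\delta_g.$$
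Now use $s\ge s^2$.

(b) Multiply by $x'-x\ge0$ and integrate over $s$. This gives
$$F(x')-F(x)\le\big(\tfrac23B(x)+\tfrac13B(x')\big)(x'-x).$$
Subtract $B(x')(x'-x)$ from both sides. ∎

**Lemma 9 (Stability).** If $F$ is monotone concave and every entry of $x^*$ is below one, then $B(x^*)$ has spectral radius at most one.

*Proof.* Otherwise the Perron–Frobenius theorem gives a nonzero $v\ge0$ with $B(x^*)v=\varrho v$ and $\varrho>1$. For small $t>0$, the point $x=x^*+tv$ lies in $\mathcal X$.

If $v_a>0$, then $F_a(x)=x_a^*+t\varrho v_a+o(t)\ge x_a$. If $v_a=0$, then $F_a(x)\ge x^*_a=x_a$ by monotonicity. So $x\le F(x)$, which forces $x\le x^*$. This contradicts $v\ne0$. ∎
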